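# Static Prices from a Finite Log in Vehicle Sharing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a vehicle sharing network with $C$ vehicles and $N$ locations, static prices can earn a fraction $\gamma_{C,N}\ge 1/2$ of the optimal dynamic revenue (Elmachtoub and Shi 2026). The static policy in that result averages a dynamic policy over an infinite horizon. We ask how long a log of a dynamic policy is needed to recover the guarantee when demand is unknown and no experiments are run.

We fix in advance a balanced table of sales quotas, with $n$ sales in total. We then quote randomized static prices drawn from those logged before each quota was met. The benchmark is $\gamma_{C,N}$ times the rate at which the log earned expected revenue on these sales. For every fleet size, demand model and logged policy, the expected relative shortfall is $O(\sqrt{t_{\rm cov}/n})$, where $t_{\rm cov}$ is the cover time of the undirected trip graph. For every symmetric table, this is optimal up to a universal constant as the table is scaled up, in the worst case over instances and fleet sizes. If service zones are allowed, fares are comparable, and mean travel times are known and comparable, the shortfall is $O((N^2/n)^{1/3}\log N)$ for every table. This rate is worst-case optimal up to the logarithm.

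## 1. Introduction

Consider an operator of shared bikes or cars that has run a complicated dynamic pricing system and wants a simpler replacement. It has a log of posted prices, sales and vehicle positions, but no trusted demand model. The difficulty is that static prices have no feedback. Errors on individual trips combine along routes, and the fleet drifts toward the locations that they favor.

Static pricing is well understood when demand is known. Waserhole and Jost (2016), Banerjee et al. (2022) and Benjaafar and Shen (2023) compute prices from a flow relaxation. Elmachtoub and Shi (2026) obtain the tight guarantee $\gamma_{C,N}$ by another route. They average the optimal dynamic policy over the times at which each origin has a vehicle.

This construction has a feature that the relaxations lack: it can be carried out without demand curves. Quoting a price drawn at random from an infinitely long log gives exactly the averaged demand rate. How much of the guarantee survives when the log is finite?

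We show that a cover time governs the answer. Our rule replays the prices of each trip up to a sales quota that is fixed in advance. Its shortfall is $O(\sqrt{t_{\rm cov}/n})$, with no stationarity or mixing assumption on the logged policy (Theorem 1). For every table, including those with one-way traffic, we determine the best asymptotic worst-case shortfall within a factor of two (Theorem 2). For symmetric tables it matches the cover time bound. Finally, when fares and known travel times are comparable, service zones reduce the requirement to about $N^2/\epsilon^3$ sales for shortfall $\epsilon$, up to logarithms. Some tables need this many (Theorem 3).

Two limits should be kept in mind. First, our benchmark is computed from the log. Comparing it with the logged policy's long-run revenue requires a representative log (Corollary 1). Second, the lower bounds in Theorems 2 and 3 use large fleets. Proposition 1 gives one for $C=N$, for rules that keep the network connected.

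### 1.1. Related Literature

The averaging construction originates with Besbes et al. (2022) for a single location. Banerjee et al. (2018) show that state-independent control is fragile when arrival rates are not known exactly, and Kanoria and Qian (2024) avoid the need for those rates through state-dependent control. We keep the policy static and quantify the data that it needs. Replaying logged actions is a form of imitation learning (Ross and Bagnell 2010, Rajaraman et al. 2020). Chan et al. (2021) use cover times to study the estimation of a Markov chain's transition matrix.

Our main tool is the time reversal of random walks in Dirichlet environments, due to Sabot (2011); see also Sabot and Tournier (2011). Pairing the reversal with a flow of small energy is also Sabot's idea. Our observation is that sales quotas turn the log of an arbitrary pricing policy into exactly such an environment. The link between electrical resistance and cover time is the theorem of Ding et al. (2012). Our zones are a variant of the resistance decompositions of Alev et al. (2018), modified to preserve flow balance.

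## 2. Model and Preliminaries

There are $N\ge2$ locations, $C$ vehicles and a set $\mathcal A$ of trips, which may include loops. We write $e=(i,j)$ for a trip from $i$ to $j$. Requests for the trips form independent Poisson processes of rates $\Lambda_e$, with i.i.d. nonnegative valuations $V_e$. A request is lost if the number $x_i$ of idle vehicles at its origin is zero. Otherwise, sales at price $p\ge0$ occur at rate
$$\lambda_e(p)=\Lambda_e\,\mathbb P(V_e\ge p).$$
The price $\infty$ closes a trip and earns nothing. Travel times on $e$ are i.i.d. with finite mean $\tau_e\ge0$. We do not assume concave revenue.

A *static policy* consists of a price distribution for each trip and an initial placement of the vehicles, possibly random. Each customer is quoted an independent draw from the distribution. Let $\mathcal R$ denote the long-run revenue rate, averaged over the placement.

A *table* is a vector $m\in\mathbb Z_+^{\mathcal A}$ that is *balanced*, meaning that $\sum_jm_{ij}=\sum_jm_{ji}$ for all $i$. Its size is $|m|=\sum_em_e$. Unless stated otherwise, its support connects all locations, and so is strongly connected. Sums over trips range over this support. The table is fixed before the log starts, for example as a forecast from earlier data.

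The *incumbent* is any non-anticipating pricing policy, started from any state. It may know the demand. Let $p_e(s)$ be its price at time $s$, let $T_e$ be the time of the $m_e$-th sale of $e$, and let $T=\max_eT_e$. The *log* records prices, sales and vehicle counts on $[0,T]$. Define
$$A_i=\int_0^T\mathbf 1\{x_i(s)\ge1\}\,ds,\qquad L_e=\int_0^{T_e}\mathbf 1\{x_i(s)\ge1\}\,\lambda_e(p_e(s))\,ds,$$
$$W_e=\int_0^{T_e}\mathbf 1\{x_i(s)\ge1\}\,p_e(s)\lambda_e(p_e(s))\,ds .$$
We assume that $T$ and $W_e$ are almost surely finite. The quantities $L_e$ and $W_e$ are the compensators of the counted sales and of their fares. Neither is observed.

The *revenue rate of the log* is
$$B=\frac{\sum_eW_e}{H},\qquad H=\max\Big\{T,\ \frac1C\Big(\sum_iA_i+\sum_eL_e\tau_e\Big)\Big\}.$$
Idle time and travel time within the log add up to $CT$. The second term in $H$ therefore only corrects for sampling error in total travel time and for unfinished trips. With zero travel times, $H=T$.

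A *rule* maps the log to a static policy. Its *shortfall* is
$$\ell=\Big(1-\frac{\mathcal R}{\gamma_{C,N}B}\Big)^+,$$
with $\ell=0$ if $B=0$.

Regard each trip as an undirected edge of conductance $m_e$. Let $R_{ab}$ be the effective resistance between $a$ and $b$. The random walk on this network moves from $i$ to $j$ with probability proportional to $m_{ij}+m_{ji}$. Its *cover time* $t_{\rm cov}$ is the expected number of steps needed to visit every location, from the worst start. Scaling $m$ does not change $t_{\rm cov}$.

We write $\operatorname{osc}(u)=\max_iu_i-\min_iu_i$. The letters $K$ and $c$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 2.1. The Product Form and the Static Guarantee

For $\omega\in\mathbb R_+^N$ and $\rho\ge0$, let
$$G_n(\omega,\rho)=\sum_{k+x_1+\dots+x_N=n}\frac{\rho^k}{k!}\prod_i\omega_i^{x_i},\qquad Q_C=\frac{G_C}{G_{C-1}}.$$
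Suppose that static sales rates $\lambda_e$ have strongly connected support, and choose $\omega>0$ so that $(\omega_i\lambda_e)$ is balanced. By the product form of Baskett et al. (1975), location $i$ has an idle vehicle with stationary probability
$$\alpha_i=\frac{\omega_i}{Q_C\big(\omega,\sum_e\omega_i\lambda_e\tau_e\big)}.\tag{1}$$

The function $Q_C$ is homogeneous of degree one. Let $1/\gamma_{C,N}$ be its value when $\min\{C,N\}$ coordinates of $\omega$ equal one, the others vanish, and $\rho=C-\min\{C,N\}$. Elmachtoub and Shi (2026, Lemmas 3, 4 and 6) prove that $Q_C$ is nondecreasing in every argument and that
$$Q_C(\omega,\rho)\le1/\gamma_{C,N}\quad\text{whenever }\omega\in[0,1]^N\text{ and }\textstyle\sum_i\omega_i+\rho\le C.\tag{2}$$
They also prove that $\gamma_{C,N}\ge C/(C+\min\{C-1,\sqrt{CN}\})$. In particular, $\gamma_{C,N}\to1$ as $C\to\infty$.

## 3. The Performance of Replayed Prices

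The *replay rule* prices a request for $e=(i,j)$ as follows. Draw $s$ uniformly from the times in $[0,T]$ at which $i$ had a vehicle. Quote $p_e(s)$ if $s\le T_e$, and decline the request otherwise.

While $i$ has a vehicle, this policy sells $e$ at rate $L_e/A_i$ and earns at rate $W_e/A_i$. If $L$ were balanced, the guarantee $\gamma_{C,N}$ would follow directly. To measure the imbalance, let $y>0$ be the vector, unique up to scale, for which $(y_iL_e)$ is balanced. Set $u=\log y$.

**Lemma 1.** *The replay rule earns $\mathcal R\ge e^{-\operatorname{osc}(u)}\gamma_{C,N}B$. In particular, $\ell\le\operatorname{osc}(u)$.*

*Proof.* Apply (1) with $\omega_i=y_iA_i$. Monotonicity and homogeneity give
$$\mathcal R=\frac{\sum_ey_iW_e}{Q_C\big((y_iA_i)_i,\sum_ey_iL_e\tau_e\big)}\ge e^{-\operatorname{osc}(u)}\frac{\sum_eW_e}{Q_C\big(A,\sum_eL_e\tau_e\big)}.\tag{3}$$
The point $(A,\sum_eL_e\tau_e)/H$ satisfies the conditions in (2). Hence the last denominator is at most $H/\gamma_{C,N}$. ∎

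**Theorem 1.** *Fix a table $m$. For every instance, fleet size, incumbent and $x\ge1$, the replay rule satisfies*
$$\mathcal R\ \ge\ \Big(1-K\sqrt{\frac{x\,t_{\rm cov}}{|m|}}\Big)\,\gamma_{C,N}\,B$$
*with probability at least $1-e^{-x}$. Consequently $\mathbb E\ell=O(\sqrt{t_{\rm cov}/|m|})$.*

The next statement replaces $B$ by the incumbent's long-run revenue $\mathcal R^{\rm inc}$. This is the optimal dynamic revenue when the incumbent is optimal.

**Corollary 1.** *Let $\epsilon,\delta\in(0,1)$ and $H_0>0$. Suppose that the following hold with probability at least $1-\delta$:*

1. *Every $T_e$ lies in $[(1-\epsilon)H_0,H_0]$.*
2. *The compensator of revenue on the table's trips reaches $(1-\epsilon)^2H_0\mathcal R^{\rm inc}$ by time $(1-\epsilon)H_0$.*
3. *$\sum_iA_i+\sum_eL_e\tau_e\le CH_0/(1-\epsilon)$.*

*If $|m|\ge K^2t_{\rm cov}(1+\log(1/\delta))/\epsilon^2$, then $\mathcal R\ge(1-\epsilon)^4\gamma_{C,N}\mathcal R^{\rm inc}$ with probability at least $1-2\delta$.*

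*Proof.* The three conditions give $B\ge(1-\epsilon)^3\mathcal R^{\rm inc}$. Apply Theorem 1. ∎

The time needed for these conditions depends on the incumbent. They ask only for relative accuracy $\epsilon$ on each trip, so the network does not amplify errors in the forecast $m$.

**Comparison to Perturbation Bounds.** Relative errors $\delta$ in the rates of a Markov chain can change its stationary probabilities by a relative amount of order $N\delta$ (O'Cinneide 1993). With $k$ sales per trip, this gives a bound of order $N\sqrt{(\log N)/k}$ on any network. Theorem 1 gives the following bounds.

| Trip graph | Cover time | Expected shortfall |
|---|---|---|
| Complete | $N\log N$ | $O(\sqrt{(\log N)/(Nk)})$ |
| Square grid | $N\log^2N$ | $O((\log N)/\sqrt k)$ |
| Path | $N^2$ | $O(\sqrt{N/k})$ |

**Intuition on the Quotas.** Stopping each trip at a fixed number of sales makes the errors independent, however the incumbent reacts to the state. Balanced quotas add an exact symmetry. Although $u$ depends nonlinearly on the errors, the symmetry expresses it as the difference of two linear fields with the same law. There is then no remainder term to control.

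### 3.1. Proof of Theorem 1

**Lemma 2.** *The variables $L_e$ are independent, and $L_e\sim\mathrm{Gamma}(m_e,1)$.*

*Proof.* We use the multivariate time-change theorem (Meyer 1971, Brown and Nair 1988). It states that counting processes with no common jumps and with continuous, unbounded compensators become independent unit Poisson processes when each is run on the clock of its compensator. To make the compensators unbounded, continue each sales process after $T$ by an independent Poisson process. Then $L_e$ is the $m_e$-th point of the $e$-th unit process. ∎

Loops do not affect $y$, so we omit them from the next two lemmas.

**Lemma 3.** *The vector with entries $L^*_{ij}=y_iL_{ij}/y_j$ has the same law as $L$.*

*Proof.* Let $S_i=\sum_jL_{ij}$ and $P_{ij}=L_{ij}/S_i$. The rows of $P$ are independent Dirichlet vectors with parameters $(m_{ij})_j$. They are independent of $S$, whose entries are independent gamma variables. The stationary law of $P$ is $\pi_i\propto y_iS_i$.

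The reversal lemma of Sabot (2011, Lemma 1) applies to any such matrix with balanced parameters on a strongly connected graph. It states that the vectors $(\pi_iP_{ij}/\pi_j)_i$, one for each $j$, are independent Dirichlet vectors with parameters $(m_{ij})_i$.

These vectors are functions of $P$, so they are independent of $S$. By balance, $S_j$ has shape parameter $\sum_im_{ij}$. Therefore the variables $S_j\pi_iP_{ij}/\pi_j=L^*_{ij}$ are independent with laws $\mathrm{Gamma}(m_{ij},1)$. ∎

Let $\theta^a$ be the unit electrical current from $a$ to location $1$, signed along each trip. Define
$$X_a(L)=\sum_e\theta^a_e\,(\log L_e-\mathbb E\log L_e).$$
On every trip we have $u_i-u_j=\log L^*_e-\log L_e$. Multiplying by $\theta_e^a$ and summing gives the exact identity
$$u_a-u_1=X_a(L^*)-X_a(L).\tag{4}$$

**Lemma 4.** *For $a\ne b$ and $x>0$,*
$$\mathbb P\big(|X_a(L)-X_b(L)|>4\sqrt{xR_{ab}}+4xR_{ab}\big)\le2e^{-x}.$$

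The proof is in the appendix. It remains to bound all locations at once. In the metric $d(a,b)=\sqrt{R_{ab}}$, Talagrand's chaining functional is
$$D=\min_{(V_k)}\ \max_a\sum_{k\ge0}2^{k/2}\,d(a,V_k),$$
where $|V_0|=1$ and $|V_k|\le2^{2^k}$. Ding et al. (2012) prove that the cover time of any connected network is, up to universal constants, its total conductance times $D^2$. Thus
$$D^2\asymp t_{\rm cov}/|m|.\tag{5}$$

Take optimal sets $V_k$. Apply Lemma 4 at level $2^k(x+2)$ to every pair in $V_k\times V_{k-1}$, for all $k\ge1$. For $x\ge1$, the total failure probability is at most
$$\sum_{k\ge1}2\cdot4^{2^k}e^{-2^k(x+2)}\le e^{-x}/2.$$

Join each location to $V_0$ through its nearest points in the sets $V_k$. The lengths $d_k$ of the links satisfy $\sum_k2^{k/2}d_k\le3D$, and hence $\sum_k2^kd_k^2\le9D^2$. Summing along the links bounds $\operatorname{osc}X(L)$. By Lemma 3, the same bound holds for $X(L^*)$ with the same probability. Then (4) gives
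$$\mathbb P\big(\operatorname{osc}(u)>K(\sqrt x\,D+xD^2)\big)\le e^{-x}.\tag{6}$$
Since $\ell\le1$, the quadratic term can be absorbed into the constant. Lemma 1 and (5) complete the proof. ∎

### 3.2. Tables Chosen after the Log

The Poisson processes in Lemma 2 define $L$ for all tables simultaneously. The weights $\prod_{e\in\mathcal A}[(m_e+1)(m_e+2)]^{-1}$ sum to at most one. A union bound therefore extends Theorem 1 to a table chosen after seeing the log, with $x$ inside the square root replaced by $x+2|\mathcal A|\log(|m|+2)$.

Some penalty in (6) is unavoidable. On each edge $\{i,j\}$ of a path, with $j=i+1$, let the incumbent make $k$ sales in each direction. It then stops if $L_{ij}>L_{ji}$, and otherwise continues to $2k$ sales in each direction. Use the realized counts as the table. By the central limit theorem and uniform integrability,
$$\mathbb E\log(L_{ij}/L_{ji})=\frac{1+o(1)}{2\sqrt{\pi k}}\qquad(k\to\infty).$$
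Thus $\mathbb E(u_N-u_1)$ has order $N/\sqrt k$, whereas a fixed table gives fluctuations of order $\sqrt{N/k}$.

## 4. The Best Use of a Log

Let $\mathcal E(m)$ be the infimum over rules of the supremum of $\mathbb E\ell$ over instances, fleet sizes and incumbents. A rule may quote prices that never appeared in the log, and it may disconnect the network.

Consider the directed walk that moves from $i$ to $j$ with probability proportional to $m_{ij}$. Let $\kappa_{ab}$ be its commute time, the expected number of steps from $a$ to $b$ and back. The proof of Theorem 2 constructs a centered Gaussian vector $g$ with
$$\mathbb E(g_a-g_b)^2=2\kappa_{ab}/|m|.$$
Set $\sigma(m)=\mathbb E\max_ig_i$.

**Theorem 2.** *For every table $m$, as the integer $t$ tends to infinity,*
$$\sigma(m)\le\liminf\sqrt t\,\mathcal E(tm)\le\limsup\sqrt t\,\mathcal E(tm)\le2\sigma(m).$$
*The replay rule achieves the upper bound. If $m_{ij}=m_{ji}$ for all $i,j$, then $\sigma(m)\asymp\sqrt{t_{\rm cov}/|m|}$.*

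The lower bound holds even if valuations are known to be exponential and only the rates $\Lambda_e$ are unknown. One-way traffic can be easier than Theorem 1 suggests. On a directed cycle with $k$ sales per trip, every commute time equals $N$, so $\sigma(m)\asymp\sqrt{(\log N)/k}$.

### 4.1. Small Fleets

A log much shorter than the cover time can also destroy the constant guarantee when $C=N$. Call a rule *connected* if its open trips always form one strongly connected network that holds all the vehicles.

**Proposition 1.** *Let $C=N$. Let $m$ have $k$ sales in each direction on each edge of a path, and the same sufficiently large quota on every loop. For every connected rule, there are an instance and an incumbent with*
$$\mathbb P(B\ge0.9N)\ge0.9\qquad\text{and}\qquad\mathbb E\mathcal R\le3N(k/N)^{1/4}.$$

For this table, $k/N\asymp|m|/t_{\rm cov}$. Both results of this section are proved in the appendix.

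## 5. Service Zones

Rarely used links can make the cover time arbitrarily large. The operator can close such links and give each resulting zone its own vehicles. To preserve balance, it must also give up the tours that used those links.

Call an instance and incumbent *$\beta$-comparable* if two conditions hold. All finite logged prices lie in $[p_0,\beta p_0]$ for some $p_0>0$. The mean travel times are known to the rule and satisfy $\max_e\tau_e\le\beta\min_e\tau_e$, which allows them all to be zero.

**Theorem 3.** *(a) For every table $m$, there is a rule that satisfies*
$$\mathbb E\ell\le K_\beta\,(N^2/|m|)^{1/3}\log N$$
*for every fleet size and every $\beta$-comparable instance and incumbent. Here $K_\beta$ depends only on $\beta$.*

*(b) Let $N$ be sufficiently large and $n\ge N^2\log^2N$. There are a table with $n\le|m|\le Kn$ and a fleet size for which every rule has $\mathbb E\ell\ge c\,(N^2/n)^{1/3}$ on some $1$-comparable instance and incumbent.*

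Part (b) is proved in the appendix. Part (a) rests on the following decomposition.

**Lemma 5.** *For every $r>0$, there is a balanced integer vector $0\le m'\le m$ with*
$$|m|-|m'|\le KN^2(\log N)^2/r.$$
*Every component of its support has at least $1/r$ sales, and all resistances within it are at most $r$.*

*Proof.* Decompose $m$ into simple directed cycles, counted with multiplicity. Suppose that a current component with $k$ locations has a pair at resistance $R>r$. Sort its locations by voltage under the unit current between that pair. Let $\delta_1,\dots,\delta_{k-1}$ be the consecutive voltage gaps, which sum to $R$. Let $c_l$ be the conductance across the $l$-th gap. Computing the energy and applying Cauchy–Schwarz,
$$R\ \ge\ \sum_lc_l\delta_l^2\ \ge\ \frac{R^2}{\sum_l1/c_l}.$$
Thus $\sum_l1/c_l>r$.

Put $h=2(1+\log N)$, so that $\sum_l1/\min\{l,k-l\}\le h$. Some $l$ then satisfies $c_l\le h\min\{l,k-l\}/r$. Delete every cycle that crosses this gap. This preserves balance and removes at most $Nc_l$ sales.

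Charge $Nh/r$ to each location on the smaller side, and repeat. A location's component at least halves whenever it is charged, so it is charged at most $\log_2N$ times. At the end, delete the components with fewer than $1/r$ sales. This costs at most $N/r$ more. ∎

*Proof of Theorem 3(a).* Take $r=(N^2/|m|)^{2/3}\log N$, and let $m'$ be given by Lemma 5. If $m'=0$, the claimed bound is trivial for large $K_\beta$. Otherwise, replay the log with quotas $m'$, keeping the original $A_i$. Let $L'$ and $W'$ be the corresponding compensators. The components $Z$ of $m'$ are the zones.

For each zone, let
$$\hat\rho_Z=\sum_{e\in Z}m'_e\tau_e,\qquad\rho_Z=\sum_{e\in Z}L'_e\tau_e.$$
The rule knows $\hat\rho_Z$. It draws zone fleets $(C_Z)$, summing to $C$, with probability proportional to $\prod_ZG_{C_Z}(A_Z,\hat\rho_Z)$. Let $A'$ be $A$ with the locations outside all zones set to zero. Convolution gives, with $1/Q_0=0$,
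$$\mathbb E\Big[\frac1{Q_{C_Z}(A_Z,\hat\rho_Z)}\ \Big|\ \text{log}\Big]=\frac1{Q_C(A',\sum_Z\hat\rho_Z)}.\tag{7}$$

Let $O$ be the largest oscillation of $u$ within a zone. Let $\Delta=\max_Z|\rho_Z/\hat\rho_Z-1|$, with $\Delta=0$ for zero travel times. Apply (3) in each zone and replace $\rho_Z$ by $\hat\rho_Z$, which costs a factor of at most $1+\Delta$. Then use (7), the inequality $(1-\Delta)\sum_Z\hat\rho_Z\le\sum_eL_e\tau_e$, and (2). This yields
$$\mathcal R\ge e^{-O}\,\frac{1-\Delta}{1+\Delta}\,\frac{\gamma_{C,N}\sum_eW'_e}{H}.$$
Therefore
$$\ell\le\min\{1,O+2\Delta\}+\beta\,\frac{\sum_e(L_e-L'_e)}{\sum_eL_e}.$$

The last ratio is the share of $|m|-|m'|$ terms in a sum of $|m|$ i.i.d. exponentials. Its mean is $(|m|-|m'|)/|m|$.

For the first term, write $\rho_Z/\hat\rho_Z-1=\sum_{e\in Z}b_e(L'_e-m'_e)$. Here $0\le b_e\le\beta r$ and $\sum_eb_em'_e=1$. The logarithm of its moment generating function is at most $s^2\beta r$ for $|s|\le1/(2\beta r)$. It therefore obeys the tail bound of Lemma 4 with $\beta r$ in place of $R_{ab}$.

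Since $m'$ depends only on $m$, identity (4) and Lemmas 2–4 apply in every zone. A union bound over zones and pairs of locations now gives
$$\mathbb E\ell\le K\sqrt{\beta r\log N}+\frac{K\beta N^2\log^2N}{r|m|}.$$
Substituting $r$ proves the claim. ∎

## Appendix A. Omitted Proofs

**Proof of Lemma 4.** The trigamma function satisfies $\psi'(z)\le1/z+1/z^2$. For $|s|\le m_e/2$, it follows that
$$\log\mathbb Ee^{s(\log L_e-\mathbb E\log L_e)}=\log\Gamma(m_e+s)-\log\Gamma(m_e)-s\psi(m_e)\le\frac{3s^2}{m_e}.$$
The flow $\theta=\theta^a-\theta^b$ is the unit current from $a$ to $b$. It satisfies $\sum_e\theta_e^2/m_e=R_{ab}$. It also satisfies $|\theta_e|/m_e\le R_{ab}$, by the maximum principle for voltages. By independence,
$$\log\mathbb Ee^{s(X_a-X_b)}\le3s^2R_{ab}\qquad\text{for }|s|\le1/(2R_{ab}).$$
Apply Chernoff's bound with $|s|=\min\{\sqrt{x/(3R_{ab})},\,1/(2R_{ab})\}$. ∎

Two of the lower bounds use the following description of what a log reveals.

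**Lemma 6.** *Let travel times be zero, and let $\Lambda_e=\Lambda_e^0e^{\xi_e}$ with only $\xi$ unknown. Suppose that the incumbent does not use $\xi$ and closes each trip at its quota. Put $\zeta_e=\log(L_e/m_e)$ and $\hat\xi=\xi-\zeta$.*

1. *The log is a function of $\hat\xi$ and of variables independent of $(\xi,\zeta)$.*
2. *If $\xi$ is uniform on a cube of side $h$, the law of $(\hat\xi,\zeta)$ is within total variation distance $\sum_e\mathbb E|\zeta_e|/h$ of the product of that uniform law and the law of $\zeta$.*

*Proof.* Generate the sales from unit Poisson processes independent of $\xi$. The log is determined by the first $m_e$ points of each process, multiplied by $e^{-\xi_e}$. The last such point is $m_ee^{-\hat\xi_e}$. The ratios of the earlier points to the last one are independent of $(\xi,L)$. This proves the first claim. For the second, condition on $\zeta$. The law of $\hat\xi$ is then the uniform law shifted by $-\zeta$. ∎

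**Proof of Theorem 2.** Constants in $O(\cdot)$ may depend on $m$ in this proof.

*The Gaussian vector.* Let $U(\xi)$ be the logarithm of the vector that balances the rates $m_ee^{\xi_e}$, normalized by $U_1=0$. This map is smooth, and $U(0)=0$. Let $g=DU(0)\eta$, where the $\eta_e$ are independent normal variables with mean zero and variance $1/m_e$. Differentiating the balance equations gives
$$\sum_em_e(g_i+\eta_e)(\phi_i-\phi_j)=0\qquad\text{for every }\phi\in\mathbb R^N.$$
Put $(\mathcal L\phi)_i=\sum_jm_{ij}(\phi_i-\phi_j)$. Since $m$ is balanced,
$$\operatorname{Var}\langle g,\mathcal L\phi\rangle=\sum_em_e(\phi_i-\phi_j)^2=2\langle\phi,\mathcal L\phi\rangle.$$
In particular, $g$ is nondegenerate modulo constants.

Let $h(i,a)$ be the mean hitting time of $a$ from $i$ for the directed walk. The function $\phi=(h(\cdot,b)-h(\cdot,a))/|m|$ satisfies $\mathcal L\phi=\mathbf 1_a-\mathbf 1_b$. This gives $\operatorname{Var}(g_a-g_b)=2\kappa_{ab}/|m|$.

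For symmetric $m$, we have $\kappa_{ab}=2|m|R_{ab}$. The majorizing measure theorem (Talagrand 1987) states that the expected maximum of a centered Gaussian vector is comparable to the chaining functional of its canonical metric. Thus $\sigma(m)\asymp D$, and (5) applies.

*Upper bound.* For the table $tm$, Lemma 2 and the delta method give $\sqrt t\operatorname{osc}(u)\Rightarrow\operatorname{osc}(g)$. The sequence is uniformly integrable by (6). Since $\mathbb E\operatorname{osc}(g)=2\sigma(m)$, Lemma 1 gives the claim.

*The lower bound instance.* Let $\pi_i>0$ be the probability that $g_i$ is the largest coordinate of $g$. Define $\Psi(z)=\max_iz_i-\langle\pi,z\rangle$. Evaluating $g+z$ at the maximizer of $g$ shows that
$$\mathbb E\Psi(g+z)\ge\sigma(m)\qquad\text{for every }z\in\mathbb R^N.\tag{8}$$

Let travel times be zero. Put $a_i=\pi_i/\sum_jm_{ij}$ and
$$\lambda_e(p)=m_e\exp(1+\xi_e-p/a_i),$$
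with $\xi$ uniform on $[-t^{-2/5},t^{-2/5}]$ in each coordinate. No static policy earns more than $\bar{\mathcal R}=\sum_ea_im_ee^{\xi_e}$. Start with at least $t|m|$ vehicles at each location, so that no sale is lost during the log. Take $C$ large enough that $\gamma_{C,N}\ge1-1/t$.

At time $s$, the incumbent quotes $a_i(1-t^{-1/3})$ if trip $e$ has at most $m_es$ sales, and $a_i(1+t^{-1/3})$ otherwise. It closes the trip at its quota $tm_e$.

The gap between sales and $m_es$ has a restoring drift of order $t^{-1/3}$. By the exponential supermartingale bound, each of its $O(t)$ excursions reaches size $t^{2/5}$ with probability at most $\exp(-\Omega(t^{1/15}))$. Hence $T_e=t+O(t^{2/5})$ for all $e$, with probability $1-o(1)$. An open trip earns at least a fraction $1-t^{-2/3}$ of its maximal revenue rate. Therefore, with probability $1-o(1)$,
$$\ell\ge1-\mathcal R/\bar{\mathcal R}-o(t^{-1/2}).\tag{9}$$

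*The loss of any rule.* Suppose that the output policy sells to a request for $e$ with probability $e^{b_e-1}$, where $b_e\in[-\infty,1]$. By concavity of $q\log(1/q)$,
$$\mathcal R\le\sum_e\alpha_i\,a_im_ee^{\xi_e}\,e^{b_e}(1-b_e).$$
The factor $e^{b}(1-b)$ has its unique maximum, equal to one, at $b=0$. If all $b_e$ are finite, flow balance and $\alpha\le1$ imply
$$\alpha_i\le\exp\big(U_i(\xi+b)-\max_jU_j(\xi+b)\big).$$

Fix $M>0$, and consider the bounded variable $Y_t=\min\{M,\sqrt t(1-\mathcal R/\bar{\mathcal R})\}$. By Lemma 6, we may treat $\zeta$ as independent of $(\hat\xi,b)$ at a cost of $o(1)$ in $\mathbb EY_t$. It then suffices to consider deterministic sequences $\hat\xi_t\to0$ and $b_t$, and to pass to subsequences.

If $b_t$ stays away from zero, then $Y_t\to M$ in probability. If $b_t\to0$, then
$$\sqrt t\,U(\hat\xi_t+b_t+\zeta)=z_t+g_t,$$
where $z_t=\sqrt t\,U(\hat\xi_t+b_t)$ is deterministic and $g_t\Rightarrow g$. If $\operatorname{osc}(z_t)\to\infty$, then again $Y_t\to M$. Otherwise we may assume that $z_t\to z$. The share of origin $i$ in $\bar{\mathcal R}$ tends to $\pi_i$, so
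$$\liminf\mathbb EY_t\ge\mathbb E\min\{M,\Psi(g+z)\}.$$

Together with (9), this shows that
$$\liminf\sqrt t\,\mathcal E(tm)\ge\inf_z\mathbb E\min\{M,\Psi(g+z)\}.$$
Let $M\to\infty$ along near-minimizers $z$, normalized by $z_1=0$. If they diverge, so does the right side, because $\Psi\ge(\min_i\pi_i)\operatorname{osc}$. If a subsequence converges, Fatou's lemma and (8) give the lower bound $\sigma(m)$. ∎

**Proof of Proposition 1.** Let travel times be zero. Loops have request rate one and valuation one. All other trips have valuation zero, with $\log\Lambda_e$ independent and uniform on $[0,h]$.

The incumbent starts with one vehicle at each location. It moves a vehicle across each edge and back $k$ times, at price zero. It then sells the loops at price one. As the loop quota grows, $B\to N$ in probability, uniformly over these rates.

A connected rule operates on a subpath and earns at most $\sum_i\alpha_i$. Apply Lemma 6 to the trips that are not loops, and first work under the product law. Take two locations of the subpath at distance $d$. Given the log, $\log(\alpha_i/\alpha_j)$ is a constant plus a signed sum of $2d$ independent logarithms of $\mathrm{Gamma}(k,1)$ variables.

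This sum has a log-concave density and variance at least $2d/k$. A log-concave density is bounded by the reciprocal of its standard deviation. Since $\alpha_i,\alpha_j\le1$,
$$\mathbb E[\alpha_i\alpha_j\mid\text{log}]\le\mathbb E\big[e^{-|\log(\alpha_i/\alpha_j)|}\mid\text{log}\big]\le\sqrt{2k/d}.$$
Summing over pairs gives
$$\mathbb E\Big(\sum_i\alpha_i\Big)^2\le N+4\sqrt{2k}\,N^{3/2}\le7N^2\sqrt{k/N}.$$
Since $\sqrt7<3$, the total variation error is absorbed by taking $h$ large. Some instance in the support of the prior satisfies the claim. ∎

**Proof of Theorem 3(b).** Call $M=\lfloor(N-1)/2\rfloor$ of the locations districts. The others form a directed path, called the corridor, which ends at $o$. Each district has a loop, an entry trip from $o$, and an exit trip to the start of the corridor. A tour through one district has $J=N-M+1$ trips, and $N/2\le J\le N$.

For a small constant $c_0>0$, set
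$$k=\lceil(n/N^2)^{2/3}\rceil,\qquad\vartheta=c_0/\sqrt k,\qquad S=\lceil3200\,Nk/\vartheta\rceil.$$
All valuations equal one and all travel times are zero. The quotas and rates are as follows, with $\xi_i$ independent and uniform on $\{0,\vartheta\}$.

| Trip | Quota | Request rate |
|---|---|---|
| Loop | $S$ | $S$ |
| Entry to district $i$ | $k$ | $4ke^{\xi_i}$ |
| Exit | $k$ | $4k$ |
| Corridor | $Mk$ | $4Mk$ |

The table has size $|m|=MS+MkJ$, which lies between $n$ and $Kn$. The incumbent quotes price one on each trip until its quota is met. Take $C$ large enough to prevent lost sales during the log and to give $1-\gamma_{C,N}\le1/|m|$. Below, "with high probability" refers to $N\to\infty$, uniformly in $n$.

*The benchmark.* Since $k\ge(\log N)^{4/3}$, gamma tail bounds show that all quotas other than the loops are met by time one, with high probability. The loop quotas are met by time $1+O(\sqrt{(\log N)/S})$. Also, $\sum_eW_e\sim\mathrm{Gamma}(|m|,1)$. Since $\sqrt{S\log N}=o(kJ)$, with high probability
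$$\gamma_{C,N}B\ge MS+\tfrac12MkJ.\tag{10}$$

*The information in the log.* If the entry quota of district $i$ is met at time $T_i$, the log-likelihood ratio for $\xi_i$ is $k\vartheta-4k(e^\vartheta-1)T_i$. Its second moment is $O(c_0^2)$ under both values of $\xi_i$.

Call $i$ *ambiguous* if both values have posterior probability at least $1/3$. For small $c_0$, each district is independently ambiguous with probability at least $0.99$. With high probability, at most $M/50$ districts are not ambiguous. Given the log, the $\xi_i$ remain independent.

*The revenue of any rule.* Let $q_i$ and $q'_i$ be the output policy's acceptance probabilities on the entry and exit of district $i$. Call $i$ *open* if both are positive. Only open districts carry tours, each at rate at most $4k$. Hence
$$\mathcal R\le S\sum_{\text{districts }i}\alpha_i+4kJ\cdot\#\{\text{open districts}\}.$$
If at most $M/25$ open districts are ambiguous, then at most $3M/50$ districts are open. In that case $\mathcal R\le MS+MkJ/4$.

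Otherwise, form at least $M/50-1$ disjoint pairs of open ambiguous districts. Flow balance gives $\alpha_i=\alpha_o\,e^{\xi_i}q_i/q'_i$. Within a pair, the two multipliers of $\alpha_o$ differ by a factor of at least $e^{\vartheta/2}$ with posterior probability at least $1/3$. When this happens, one of the two availabilities is at most $1-\vartheta/4$.

These events are independent across pairs, so at least $M/200$ of them occur with high probability. The loops then lose at least $MS\vartheta/800\ge4MkJ$, and $\mathcal R\le MS$.

In both cases, (10) gives
$$\ell\ge\frac{MkJ}{4|m|}\ge c\,(N^2/n)^{1/3}$$
with high probability. Averaging over $\xi$ completes the proof. ∎

## References

Alev VL, Anari N, Lau LC, Oveis Gharan S (2018) Graph clustering using effective resistance. *Proc. ITCS*.

Banerjee S, Freund D, Lykouris T (2022) Pricing and optimization in shared vehicle systems: An approximation framework. *Operations Research* 70(3).

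Banerjee S, Kanoria Y, Qian P (2018) State dependent control of closed queueing networks. *Proc. ACM SIGMETRICS*.

Baskett F, Chandy KM, Muntz RR, Palacios FG (1975) Open, closed, and mixed networks of queues with different classes of customers. *Journal of the ACM* 22(2).

Benjaafar S, Shen X (2023) Pricing in on-demand and one-way vehicle-sharing networks. *Operations Research* 71(5).

Besbes O, Elmachtoub AN, Sun Y (2022) Static pricing: Universal guarantees for reusable resources. *Operations Research* 70(2).

Brown TC, Nair MG (1988) A simple proof of the multivariate random time change theorem for point processes. *Journal of Applied Probability* 25(1).

Chan SO, Ding Q, Li SH (2021) Learning and testing irreducible Markov chains via the $k$-cover time. *Proc. ALT*.

Ding J, Lee JR, Peres Y (2012) Cover times, blanket times, and majorizing measures. *Annals of Mathematics* 175(3).

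Elmachtoub AN, Shi J (2026) Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089.

Kanoria Y, Qian P (2024) Blind dynamic resource allocation in closed networks via mirror backpressure. *Management Science* 70(8).

Meyer PA (1971) Démonstration simplifiée d'un théorème de Knight. *Séminaire de Probabilités V*.

O'Cinneide CA (1993) Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65.

Rajaraman N, Yang LF, Jiao J, Ramchandran K (2020) Toward the fundamental limits of imitation learning. *Proc. NeurIPS*.

Ross S, Bagnell JA (2010) Efficient reductions for imitation learning. *Proc. AISTATS*.

Sabot C (2011) Random walks in random Dirichlet environment are transient in dimension $d\ge3$. *Probability Theory and Related Fields* 151.

Sabot C, Tournier L (2011) Reversed Dirichlet environment and directional transience of random walks in Dirichlet environment. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 47(1).

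Talagrand M (1987) Regularity of Gaussian processes. *Acta Mathematica* 159.

Waserhole A, Jost V (2016) Pricing in vehicle sharing systems: Optimization in queuing networks with product forms. *EURO Journal on Transportation and Logistics* 5(3).
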